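\documentclass[onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage[cmex10]{amsmath}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}

\newcommand{\opt}{\mathrm{opt}}
\newcommand{\non}{\mathrm{non}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\rk}{\mathrm{rk}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\cH}{\mathcal{H}}

\begin{document}

\title{The Exact Range of the Average Convergence Rate\\ of Evolutionary Algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The average convergence rate measures how much of its error an evolutionary algorithm removes per generation. He and Lin proved that, in discrete optimization under random initialization, it tends to $1-\rho$, where $\rho$ is the spectral radius of the transition submatrix on non-optimal states. This paper determines what $\rho$ implies after finitely many generations. For every fitness function, initial distribution and generation, the set of rates attained by elitist algorithms with a given $\rho$ is found exactly. It is an interval with explicit endpoints. Under uniform initialization, the same interval is the exact range for all algorithms with an archive. Explicit two-sided bounds hold without elitism or an archive, and they give the worst-case order of the number of generations needed to approach the limit. Lower bounds are also proved for time-varying operators, for adaptive operator selection, and for non-elitist algorithms with an archive in continuous optimization.
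\end{abstract}

\section{Introduction}
An evolutionary algorithm (EA) is run for finitely many generations, but its speed is often described by a limit. How much does the limit say about a finite run? He and Lin~\cite{helin} introduced the average convergence rate $R(t)=1-(e_t/e_0)^{1/t}$, where $e_t$ is the expected error at generation $t$. Let $\bQ$ be the transition submatrix on the $N$ non-optimal states and $\rho$ its spectral radius. Their main theorem gives $R(t)\ge 1-\|\bQ^t\|^{1/t}$, shows that $R(t)\to 1-\rho$ under random initialization, and shows that $R(t)=1-\rho$ when the initial distribution is a Perron eigenvector. The bound for finite $t$ contains the unknown matrix $\bQ^t$, and the limit comes without an error estimate.

Related results form two groups. The first concerns EAs. An upper bound on a logarithmic rate in terms of $\bQ^{-1}$ appears in~\cite{unified}. Exact expressions for $e_t$ are obtained for triangular matrices in~\cite{he2016}, and from Jordan and Schur forms in~\cite{framework}; elitist algorithms are studied further in~\cite{wang}. The coefficients in these expressions depend on the whole matrix. The drift bounds of~\cite{framework,doerrgoldberg} need a one-generation drift condition and deteriorate with the spread of the potential function. Fitness-level domination~\cite{doerr2019} needs a positive probability of improvement in every generation. In continuous optimization, Chen and He~\cite{chenhe} prove a positive rate for elitist EAs with positive-adaptive mutation, and Tar{\l}owski~\cite{tarlowski} studies the asymptotic rate of general random search.

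The second group bounds a Markov chain by its spectrum and its size. General bounds of this kind are given in~\cite{szehr,jerison}. Building on work of Diaconis, Fill and Miclo (see~\cite{miclo}), Jerison~\cite{jerison} shows that a pure birth chain is the slowest among limits of reversible chains with non-negative eigenvalues. Closest to this paper is a theorem of Q.-M.~He, Horv\'ath, Horv\'ath and Telek~\cite{hhht}: in continuous time, an absorption time is stochastically dominated by an Erlang variable of the same order. Neither of these two comparisons takes the fitness values or the initial distribution into account, and both concern a fixed transition mechanism.

The aim here is a finite-time form of the theorem of He and Lin that cannot be improved. The main result, Theorem~\ref{thMain}, gives the exact set of values of $R(t)$ for elitist EAs once $\rho$, the fitness values and the initial distribution are fixed. It also bounds $R(t)$ from both sides for every convergent EA. No reversibility, irreducibility, aperiodicity or triangular form is assumed. As a consequence, $R(t)\ge(1-\epsilon)(1-\rho)$ holds after
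\[
\frac{2\,[(N-1)\ln(2/\epsilon)+\ln(e_{\max}/e_{\min})]}{\epsilon(1-\rho)}
\]
generations, where $e_{\max}$ and $e_{\min}$ are the largest and smallest positive errors. The order of this bound in $N$, $\epsilon$ and $1-\rho$ is optimal. Two assumptions of~\cite{helin}, fixed operators and a finite population space, are then relaxed in Theorems~\ref{thVarying} and~\ref{thContinuous}.

Section~\ref{secDefinition} fixes the notation and calculates an example. Section~\ref{secAnalysis} proves the main theorem. Section~\ref{secConnections} relates it to the asymptotic rate and the hitting time. Section~\ref{secAlternative} treats changing operators and continuous optimization, and Section~\ref{secConclusions} summarizes the results.

\section{Definition and Calculation}
\label{secDefinition}
An EA for optimizing a function $f$ produces populations $\Phi_0,\Phi_1,\dots$ in a space $S$. Write $f(X)$ for the best fitness in population $X$ and $e(X):=|f_{\opt}-f(X)|$ for its \emph{error}. Let $S_{\opt}=\{X: e(X)=0\}$ and $S_{\non}=S\setminus S_{\opt}$. The set $S_{\opt}$ is assumed to be absorbing. The history of the run up to generation $t$ is denoted by $\cH_t$. An EA is \emph{elitist} if $e(\Phi_{t+1})\le e(\Phi_t)$ always holds; moves between populations of equal fitness are allowed.

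\begin{definition}
Let $e_t:=\E[e(\Phi_t)]$ and assume $e_0>0$. For $t\ge1$, the \emph{average convergence rate}~\cite{helin} is
\begin{align}
R(t):=1-(e_t/e_0)^{1/t}.
\end{align}
If an archive keeps the best solution found, its expected error is $e^*_t:=\E[\min_{s\le t}e(\Phi_s)]$ and its rate is $R^*(t):=1-(e^*_t/e_0)^{1/t}$.
\end{definition}

The two rates agree for elitist EAs. The bounds in this paper are calculated from the binomial distribution. For $0\le\theta<1$, let $B^\theta_t$ be the number of successes in $t$ independent trials with success probability $1-\theta$. For an integer $j$, put
\begin{align}
F^\theta_j(t):=\Pr(B^\theta_t<j).
\end{align}
Thus $F_j^\theta=0$ for $j\le0$. For $j\ge1$ we have $F^\theta_j(0)=1$ and
\begin{align}
\label{equRec}
F^\theta_j(t+1)=\theta F^\theta_j(t)+(1-\theta)F^\theta_{j-1}(t).
\end{align}
We use the conventions $0^0=1$ and $x^+=\max\{x,0\}$.

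An example shows how far $R(t)$ can be from its limit. Take the (1+1) EA that flips one uniformly chosen bit and accepts only strict improvements, started from the all-zero string of length $n$. On both OneMax and LeadingOnes it reduces to a chain with $n$ non-optimal states, errors $1,\dots,n$ and spectral radius $\rho=1-1/n$. On OneMax, $e_t=n(1-1/n)^t$, so $R(t)=1/n$ for all $t$. On LeadingOnes, the error drops by one with probability $1/n$ in each generation, so $e_t=\E(n-B^\rho_t)^+\ge n-t/n$. Hence
\begin{align}
R(t)\le-\frac1t\ln\Big(1-\frac{t}{n^2}\Big)\le\frac{2}{n^2}\qquad\text{for } t\le n^2/2,
\end{align}
although the limit is again $1/n$. Theorem~\ref{thMain} will show that no elitist EA with these errors, this start and this spectral radius is slower at any generation.

\section{Analysis for Discrete Optimization}
\label{secAnalysis}
In this section and the next, the model is that of~\cite{helin}. The EA is a homogeneous Markov chain with $N$ non-optimal states. The matrix $\bQ$ holds the transition probabilities among them, and the vectors $\bq_t$ and $\mathbf e$ have entries $q_t(X)=\Pr(\Phi_t=X)$ and $e(X)$ for $X\in S_{\non}$. Then
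\begin{align}
e_t=\bq_0^T\bQ^t\mathbf e.
\end{align}
The EA is \emph{convergent} if $\rho:=\rho(\bQ)<1$. We identify an EA with its chain. Every non-negative matrix with row sums at most $1$ occurs, since its rows can be used as mutation probabilities, with the remaining mass sent to an optimum.

Let $e_{\max}$ and $e_{\min}$ be the largest and smallest entries of $\mathbf e$, and let $|\bq_t|$ be the sum of the entries of $\bq_t$. Put
\begin{align}
\kappa:=\frac{e_{\max}|\bq_0|}{e_0}\in\Big[1,\frac{e_{\max}}{e_{\min}}\Big],
\qquad
\pi:=\min_{X\in S_{\non}}\frac{q_0(X)e(X)}{e_0}.
\end{align}
Number the non-optimal states $X_1,\dots,X_N$ in order of non-decreasing error, breaking ties in order of non-decreasing $q_0$. Set $e(X_j):=0$ for $j\le0$. Let $q_{(1)}\le\dots\le q_{(N)}$ be the entries of $\bq_0$ in sorted order. Define
\begin{align}
U_t(\theta)&:=e_{\max}\sum_{j=1}^Nq_{(j)}F^\theta_j(t),\\
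W_t(\theta)&:=\sum_{j=1}^Nq_0(X_j)\sum_{k=0}^{t}\binom tk(1-\theta)^k\theta^{t-k}e(X_{j-k}).
\end{align}
The quantity $W_t(\rho)$ is the expected error of the \emph{ladder} EA, which stays at $X_j$ with probability $\rho$ and otherwise moves to $X_{j-1}$, where $X_0$ is optimal.

The main tool is a multiplicative drift bound that does not depend on the size of the gaps between the values of the potential. For $L=1$ it is the usual tail bound~\cite{doerrgoldberg}. Comparing a potential that takes finitely many values with a chain that descends through these values is an idea from the extremal theory of phase-type distributions~\cite{aldousshepp,ocinneide}, where the potential is the expected absorption time.

\begin{lemma}
\label{lemDrift}
Let $0<\theta<1$ and $0=b_0<a_1\le b_1<a_2\le\dots<a_L\le b_L$. Let $(Z_t)$ be adapted to $(\cH_t)$, take values in $G:=\{0\}\cup\bigcup_j[a_j,b_j]$, and satisfy $\E[Z_{t+1}\mid\cH_t]\le\theta Z_t$. Put $K_j:=\prod_{i=1}^j b_i/a_i$, with $K_0=1$. Then, on the event $Z_0\in[a_j,b_j]$,
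\begin{align}
\Pr(Z_t>0\mid\cH_0)\le\frac{Z_0}{a_j}K_{j-1}F^\theta_j(t).
\end{align}
In particular, if $G$ is finite and $Z_0$ is its $j$th smallest positive element, the bound is $F^\theta_j(t)$.
\end{lemma}

\begin{IEEEproof}
Call the intervals $[b_{j-1},a_j]$ gaps. Define functions $g_t$ on $[0,b_L]$ as follows. Let $g_0(z)=\min\{1,z/a_1\}$. Let $g_{t+1}(z)=g_t(\theta z)$ for $z\in G$, and extend $g_{t+1}$ linearly across each gap. Replacing an arc of a concave non-decreasing function by its chord preserves both properties. So each $g_t$ is concave, non-decreasing, linear on the gaps, and zero at $0$. By Jensen's inequality,
\[
\E[g_s(Z_{k+1})\mid\cH_k]\le g_s(\theta Z_k)=g_{s+1}(Z_k).
\]
Iterating gives $\Pr(Z_t>0\mid\cH_0)=\E[g_0(Z_t)\mid\cH_0]\le g_t(Z_0)$. It remains to prove
\begin{align}
\label{equG}
g_t(z)\le\frac z{a_j}K_{j-1}F^\theta_j(t)\qquad\text{for } z\in[a_j,b_j].
\end{align}

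This is clear for $t=0$. Assume it for $t$ and all $j$. Then $g_t(b_{j-1})\le K_{j-1}F^\theta_{j-1}(t)$, also for $j=1$. Take $z\in[a_j,b_j]$ and let $w=\theta z/a_j$.

If $w\ge1$, then $\theta z\in[a_j,b_j]$, so $g_{t+1}(z)\le K_{j-1}wF^\theta_j(t)$.

If $w<1$, the point $wa_j+(1-w)b_{j-1}$ lies in a gap and is at least $\theta z$. Therefore
\[
g_{t+1}(z)\le wg_t(a_j)+(1-w)g_t(b_{j-1})\le K_{j-1}\big[wF^\theta_j(t)+(1-w)F^\theta_{j-1}(t)\big],
\]
where $1-w\le1-\theta\le(1-\theta)z/a_j$.

In both cases $g_{t+1}(z)\le(z/a_j)K_{j-1}[\theta F^\theta_j(t)+(1-\theta)F^\theta_{j-1}(t)]$. By (\ref{equRec}), this is (\ref{equG}) for $t+1$.
\end{IEEEproof}

\begin{theorem}
\label{thMain}
Fix the errors $\mathbf e$, an initial distribution with $\bq_0\ne\mathbf 0$, a number $\rho\in[0,1)$ and a generation $t\ge1$. Consider EAs with $\rho(\bQ)=\rho$.
\begin{enumerate}
\item Every such EA satisfies
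\begin{align}
\label{equAll}
1-\big(\kappa F^\rho_N(t)\big)^{1/t}\le1-\Big(\frac{U_t(\rho)}{e_0}\Big)^{1/t}\le R(t)\le1-\rho\,\pi^{1/t}.
\end{align}

\item The set of values of $R(t)$ over all such elitist EAs is exactly the interval
\begin{align}
\label{equRange}
\left[\,1-\Big(\frac{W_t(\rho)}{e_0}\Big)^{1/t},\ \ 1-\rho\,\pi^{1/t}\,\right].
\end{align}
Each endpoint is attained by an EA that does not depend on $t$.

\item Suppose $q_0(X_1)\le\dots\le q_0(X_N)$, as under uniform initialization. Then (\ref{equRange}) is also exactly the set of values of $R^*(t)$ over all such EAs, elitist or not.

\item Suppose $S_{\non}$ is partitioned into $L$ blocks such that, for all $X,Y$ in the $l$th block, the EA started at $X$ visits $Y$ at some generation $s\ge0$ with probability at least $p_l>0$. Then
\begin{align}
\label{equBlocks}
R(t)\ge1-\big(KF^\rho_L(t)\big)^{1/t},\qquad K:=\frac{\kappa}{p_1\cdots p_L}.
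\end{align}

\item For every such EA, $\lim_{s\to+\infty}R(s)=1-\rho(\bQ')$, where $\bQ'$ is the restriction of $\bQ$ to the states that are visited with positive probability.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
Fix $\theta\in(\rho,1)$ and let $\psi:=(\theta\mathbf I-\bQ)^{-1}\mathbf 1=\sum_{k\ge0}\theta^{-k-1}\bQ^k\mathbf 1$. Then $\psi>\mathbf 0$ and $\bQ\psi\le\theta\psi$. Extending $\psi$ by zero on $S_{\opt}$, we have
\begin{align}
\label{equPsi}
\E[\psi(\Phi_{s+1})\mid\cH_s]\le\theta\psi(\Phi_s)\qquad\text{for all } s\ge0.
\end{align}
The upper bounds on the error are proved with $\theta$ in place of $\rho$. They are polynomials in $\theta$, so we may let $\theta\downarrow\rho$ afterwards.

1) Give the non-optimal states distinct ranks $\rk(X)\in\{1,\dots,N\}$ in order of non-decreasing $\psi$. Then $\psi(X)$ is the $i$th smallest positive value of $\psi$ for some $i\le\rk(X)$. Since $F^\theta_j(t)$ is non-decreasing in $j$, Lemma~\ref{lemDrift} with $Z_s=\psi(\Phi_s)$ gives
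\begin{align}
\label{equRank}
\Pr(\Phi_t\in S_{\non}\mid\Phi_0=X)\le F^\theta_{\rk(X)}(t).
\end{align}
By the rearrangement inequality,
\[
e_t\le e_{\max}\sum_Xq_0(X)F^\theta_{\rk(X)}(t)\le U_t(\theta)\le\kappa e_0F^\theta_N(t).
\]
This proves the lower bounds in (\ref{equAll}).

For the upper bound, we show that a non-negative matrix $\mathbf A$ and positive vectors $\mathbf u,\mathbf v$ satisfy
\begin{align}
\label{equBilinear}
\mathbf u^T\mathbf A\mathbf v\ge\rho(\mathbf A)\min_iu_iv_i.
\end{align}
The matrix $\mathbf C$ with entries $C_{ij}=\sqrt{u_i/v_i}\,A_{ij}\sqrt{v_j/u_j}$ is non-negative and similar to $\mathbf A$. So the sum of its entries is at least $\|\mathbf C\|_\infty\ge\rho(\mathbf A)$. Since $u_iA_{ij}v_j=\sqrt{u_iv_i}\,C_{ij}\sqrt{u_jv_j}$, (\ref{equBilinear}) follows. If $\pi>0$, taking $\mathbf A=\bQ^t$, $\mathbf u=\bq_0$ and $\mathbf v=\mathbf e$ gives $e_t\ge\pi e_0\rho^t$. If $\pi=0$, there is nothing to prove.

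2) Let $0=d_0<d_1<\dots<d_M$ be the distinct errors, and let $n_l$ be the number of non-optimal states with error at most $d_l$. Put $\varphi(X)=c_l\psi(X)$ when $e(X)=d_l>0$, and $\varphi=0$ on $S_{\opt}$. Choose $0<c_1<\dots<c_M$ growing so fast that $e(X)<e(Y)$ implies $\varphi(X)<\varphi(Y)$. The error of an elitist EA never increases, so $\varphi$ also satisfies (\ref{equPsi}). Now rank the states by $\varphi$. The states of error $d_l$ receive the ranks $n_{l-1}+1,\dots,n_l$.

Fix $l\ge1$. Let $Z_s=\varphi(\Phi_s)$ if $e(\Phi_s)\ge d_l$, and $Z_s=0$ otherwise. We have $Z_{s+1}\le\varphi(\Phi_{s+1})$, and by elitism $Z_s=0$ implies $Z_{s+1}=0$. Hence Lemma~\ref{lemDrift} applies and yields
\begin{align}
\label{equLevel}
\Pr(e(\Phi_t)\ge d_l\mid\Phi_0=X)\le F^\theta_{\rk(X)-n_{l-1}}(t),
\end{align}
where both sides vanish if $e(X)<d_l$. Since $e(X_i)\ge d_l$ if and only if $i>n_{l-1}$, we have
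\begin{align}
\label{equLayer}
h_j:=\E\big[e(X_{j-B^\theta_t})\big]=\sum_{l=1}^M(d_l-d_{l-1})F^\theta_{j-n_{l-1}}(t).
\end{align}
Summing (\ref{equLevel}) with the weights $d_l-d_{l-1}$ gives $\E[e(\Phi_t)\mid\Phi_0=X]\le h_{\rk(X)}$. The sequence $h_j$ is non-decreasing. The rearrangement inequality, applied within each error level, therefore gives
\[
e_t\le\sum_Xq_0(X)h_{\rk(X)}\le\sum_jq_0(X_j)h_j=W_t(\theta).
\]
Together with 1), this places $R(t)$ in (\ref{equRange}).

Conversely, let $\mathbf J$ be the submatrix of the ladder EA, for which $e_t=W_t(\rho)$. Let $\mathbf D$ have the entry $\rho$ at the diagonal position of one state minimizing $q_0(X)e(X)$, and zeros elsewhere. For $\mathbf D$ we have $e_t=\pi e_0\rho^t$. For $0\le\lambda\le1$, the matrix $\lambda\mathbf J+(1-\lambda)\mathbf D$ is substochastic and lower triangular, and its largest diagonal entry is $\rho$. So it defines an elitist EA with spectral radius $\rho$. By continuity in $\lambda$, every point of (\ref{equRange}) is attained.

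3) The archive has error at least $d_l$ at generation $s$ if and only if $\Phi_0,\dots,\Phi_s$ all lie in $\{X_j:j>n_{l-1}\}$. Let $Z_s=\psi(\Phi_s)$ on this event and $Z_s=0$ otherwise. By (\ref{equPsi}), Lemma~\ref{lemDrift} applies. Ranking the $N-n_{l-1}$ states of this set by $\psi$ and rearranging as in 1), we get
\[
\Pr\Big(\min_{s\le t}e(\Phi_s)\ge d_l\Big)\le\sum_{j>n_{l-1}}q_0(X_j)F^\theta_{j-n_{l-1}}(t).
\]
Thus $e^*_t\le W_t(\theta)$ by (\ref{equLayer}). In the other direction, $X_1$ minimizes both $q_0$ and $e$. If $\pi>0$, (\ref{equBilinear}) gives
\[
e^*_t\ge e_{\min}\,\bq_0^T\bQ^t\mathbf 1\ge e(X_1)q_0(X_1)\rho^t=\pi e_0\rho^t,
\]
and the case $\pi=0$ is trivial. The elitist EAs of 2) fill the interval.

4) The process $\psi(\Phi_s)$ is a non-negative supermartingale. Starting at $X$ and stopping at the first visit to $Y$ gives $\psi(X)\ge p_l\psi(Y)$ for $X,Y$ in the $l$th block. So the values of $\psi$ on this block lie in an interval $[a,b]$ with $b/a\le1/p_l$. Merging two intersecting intervals does not increase the product of these ratios. Hence the positive values of $\psi$ are covered by at most $L$ disjoint intervals whose ratios have product at most $1/(p_1\cdots p_L)$. Lemma~\ref{lemDrift} gives $|\bq_t|\le|\bq_0|F^\theta_L(t)/(p_1\cdots p_L)$, and (\ref{equBlocks}) follows from $e_t\le e_{\max}|\bq_t|$.

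5) Deleting the states that are never visited, we may assume $\bQ'=\bQ$. Then $\mathbf u:=\bq_0+\dots+\bq_{N-1}$ is positive. By (\ref{equBilinear}), there is $c>0$ such that for all $s$,
\[
c\rho^s\le\mathbf u^T\bQ^s\mathbf e=\sum_{k=0}^{N-1}e_{s+k}\le Ne_{\max}|\bq_s|\le N\frac{e_{\max}}{e_{\min}}e_s.
\]
On the other hand, $e_s\le\kappa e_0F^\rho_N(s)$ by 1), and
\begin{align}
\label{equPoly}
F^\rho_N(s)\le Ns^{N-1}\rho^{s-N+1}\qquad\text{for } s\ge N.
\end{align}
Taking $s$th roots completes the proof.
\end{IEEEproof}

Under random initialization, that is $\bq_0>\mathbf 0$, we have $\pi>0$ and both sides of (\ref{equAll}) tend to $1-\rho$. This recovers the limit theorem of~\cite{helin}. Part 5) can also be read off from Perron--Frobenius theory and is included for completeness. For triangular $\bQ$, every state is left with probability at least $1-\rho$ and never revisited, so the lower bounds resemble fitness-level domination~\cite{doerr2019}. The theorem shows that they survive plateaus and cycles, where the probability of an immediate improvement may be zero.

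The bound $e_t\le U_t(\rho)$ for general EAs is attained when all positive errors are equal, since then $U_t=W_t$. It is asymptotically attained whenever $\rho>0$ and there are distinct states $X,Y$ with $q_0(X)=q_{(N)}$ and $e(Y)=e_{\max}$. Indeed, reorder the ladder so that $X$ is at the top and $Y$ at the bottom. Then $e_t\ge q_{(N)}e_{\max}\Pr(B^\rho_t=N-1)=(1-o(1))U_t(\rho)$ as $t\to+\infty$.

Part 4) is intended for large population spaces. Consider the (1+1) EA with bitwise mutation rate $1/n$ that accepts ties, on any function on $\{0,1\}^n$ with $n\ge2$ and $L$ non-optimal fitness values. The fitness levels are blocks with $p_l=n^{-n}$. So (\ref{equBlocks}) holds with $\ln K=\ln\kappa+Ln\ln n$, even though $N$ may be $2^n-1$.

\section{Connections}
\label{secConnections}
He and Lin call $R_\infty:=1-\rho$ the asymptotic average convergence rate and propose to estimate it by $R(t)$ for large $t$. Theorem~\ref{thMain} says how large $t$ has to be.

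\begin{corollary}
\label{corTime}
Let $0<\epsilon<1$, and let $L$ and $K$ be as in (\ref{equBlocks}). The choice $L=N$, $K=\kappa$ is always allowed.
\begin{enumerate}
\item A convergent EA satisfies $R(t)\ge(1-\epsilon)R_\infty$ whenever
\begin{align}
\label{equTime}
t\ge\frac{2\,[(L-1)\ln(2/\epsilon)+\ln K]}{\epsilon R_\infty}.
\end{align}
\item Under random initialization, $R(t)\le(1+\epsilon)R_\infty$ whenever $t\ge\ln(1/\pi)/(\epsilon R_\infty)$.
\item For every $N\ge2$ and $0<\rho<1$, there is an EA with $\kappa=1$ such that, for all $t\ge N-1$,
\begin{align}
R(t)\le\Big(1-\frac{\ln y}{y}\Big)R_\infty,\qquad y:=\frac{tR_\infty}{(N-1)\rho}.
\end{align}
\end{enumerate}
\end{corollary}

\begin{IEEEproof}
Write $\delta=R_\infty$.

1) Let $z=\epsilon/2$. Markov's inequality for $z^{B^\rho_t}$ gives $F^\rho_L(t)\le z^{-(L-1)}(\rho+z\delta)^t$. By (\ref{equBlocks}) and (\ref{equTime}),
\[
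1-R(t)\le\exp(z\delta)(\rho+z\delta)\le\frac{\rho+z\delta}{1-z\delta}\le\rho+2z\delta.
\]
The last step uses $\rho+2z\delta\le1$.

2) By (\ref{equAll}), $R(t)\le1-\rho\pi^{1/t}\le\delta+\rho\ln(1/\pi)/t$.

3) Take the ladder with equal errors, started at $X_N$, and let $k=N-1$. Then $e_t/e_0\ge\binom tk\delta^k\rho^{t-k}\ge\rho^ty^k$, because $\binom tk\ge(t/k)^k$. Hence $1-R(t)\ge\rho(1+(k/t)\ln y)=\rho+\delta(\ln y)/y$.
\end{IEEEproof}

In part 3), $R(t)<(1-\epsilon)R_\infty$ as long as $1/\epsilon\le y<\ln(1/\epsilon)/\epsilon$. So for small $\epsilon$ and $\rho\ge1/2$, the order $N\ln(1/\epsilon)/(\epsilon R_\infty)$ cannot be reduced. The same example shows that $e_t/(\rho^te_0)$ can grow like $t^{N-1}$. Thus $\rho^te_0$ predicts the error only on the logarithmic scale.

There is also a connection with the hitting time $T:=\min\{t:\Phi_t\in S_{\opt}\}$. Let $m(X)=\E[T\mid\Phi_0=X]$. It is shown in~\cite[Theorem 2]{helin} that $\max_Xm(X)\ge1/R_\infty$. The next theorem bounds the whole distribution of $T$ in the opposite direction, state by state.

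\begin{theorem}
\label{thHit}
The non-optimal states of a convergent EA can be listed as $Y_1,\dots,Y_N$ so that, for all $j$ and all $t\ge0$,
\begin{align}
\Pr(T>t\mid\Phi_0=Y_j)\le F^\rho_j(t),\qquad m(Y_j)\le\frac j{R_\infty}.
\end{align}
The ladder attains all of these bounds at once.
\end{theorem}

\begin{IEEEproof}
The ranking in (\ref{equRank}) depends on $\theta$ but not on $t$. There are finitely many rankings, so one of them occurs along a sequence $\theta\downarrow\rho$. Passing to the limit gives the first bound. Since $F^\rho_j(t)$ is the probability that the $j$th success comes after trial $t$, summing over $t$ gives the second. For the ladder started at $X_j$, $T$ is the time of the $j$th success.
\end{IEEEproof}

Replacing $t$ by a Poisson variable in the weakest of these bounds, $F^\rho_N(t)$, gives back the Erlang comparison of~\cite{hhht} by uniformization.

\section{Alternative Models}
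\label{secAlternative}
The analysis above needs fixed operators and finitely many states. Without these assumptions, we replace the spectral radius by a bound on return probabilities. Let $(\Phi_t)$ be any process adapted to $(\cH_t)$ on a measurable space, with $S_{\opt}$ absorbing. It need not be a Markov chain. As before, $|\bq_0|$ denotes $\Pr(\Phi_0\in S_{\non})$.

\begin{definition}
Let $S_{\non}$ be partitioned into at most countably many measurable \emph{cells}, and let $0\le\theta<1$. The EA is \emph{$\theta$-transient} if, for every cell $C$ and all $s,k\ge0$,
\begin{align}
\label{equReturn}
\Pr(\Phi_{s+k}\in C\mid\cH_s)\le\theta^k\qquad\text{on the event }\Phi_s\in C.
\end{align}
\end{definition}

If $\Phi_t\in S_{\non}$, let $V_t+1$ be the number of distinct cells visited by $\Phi_0,\dots,\Phi_t$. If $\Phi_t\in S_{\opt}$, let $V_t=+\infty$. The following lemma compares the discovery of new cells with independent trials.

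\begin{lemma}
\label{lemCells}
A $\theta$-transient EA satisfies $\E(k-V_t)^+\le|\bq_0|\,\E(k-B^\theta_t)^+$ for all integers $k,t\ge0$.
\end{lemma}

\begin{IEEEproof}
Conditioning on $\Phi_0\in S_{\non}$, we may assume $|\bq_0|=1$. The sequence $V_t$ is non-decreasing. Define the stopping times $\sigma_i=\inf\{t:V_t\ge i\}$, and put $u_i(t)=\Pr(\sigma_i>t)=\Pr(V_t<i)$, with $u_i(-1)=1$. Then $u_0(t)=0$ for $t\ge0$, and
\[
A_k(t):=\sum_{i=0}^ku_i(t)=\E(k-V_t)^+.
\]
If $V_t<k$, then $\Phi_t$ lies in the same cell as $\Phi_{\sigma_i}$ for some $i<k$ with $\sigma_i\le t$. Apply (\ref{equReturn}), substitute $\Pr(\sigma_i=s)=u_i(s-1)-u_i(s)$, and sum by parts:
\begin{align*}
u_k(t)\le\sum_{i=0}^{k-1}\sum_{s=0}^t\Pr(\sigma_i=s)\,\theta^{t-s}
=\sum_{i=0}^{k-1}\Big[\theta^t-u_i(t)+(1-\theta)\sum_{s=0}^{t-1}\theta^{t-1-s}u_i(s)\Big].
\end{align*}
Moving the terms $u_i(t)$ to the left gives, for $k\ge1$,
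\begin{align}
\label{equA}
A_k(t)\le k\theta^t+(1-\theta)\sum_{s=0}^{t-1}\theta^{t-1-s}A_{k-1}(s).
\end{align}
The numbers $\E(k-B^\theta_t)^+$ satisfy (\ref{equA}) with equality, as one sees by conditioning on the time of the first success. Both families vanish for $k=0$, so induction on $k$ finishes the proof.
\end{IEEEproof}

First consider changing operators on $N$ non-optimal states. Let $\Sigma$ be a non-empty set of transition submatrices, one for each available operator. A \emph{schedule} is a fixed sequence $\bQ_1,\bQ_2,\dots$ in $\Sigma$, so that $e_t=\bq_0^T\bQ_1\cdots\bQ_t\mathbf e$. The joint spectral radius of $\Sigma$ is $\hat\rho=\lim_{t}\sup\|\bQ_1\cdots\bQ_t\|_\infty^{1/t}$, with the supremum taken over all schedules. We use the standard inequalities~\cite{jungers}
\begin{align}
\label{equJSR}
\sup\rho(\bQ_1\cdots\bQ_t)\le\hat\rho^{\,t}\le\sup\|\bQ_1\cdots\bQ_t\|,
\end{align}
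which hold for every $t\ge1$ and every submultiplicative norm.

An \emph{adaptive} EA may choose its next operator using the whole history $\cH_t$. For finite $\Sigma$, let $\bar\Sigma$ be the finite set of matrices in which each row is copied from the same row of some member of $\Sigma$. Let $\bar\rho$ be the largest spectral radius of a matrix in $\bar\Sigma$.

\begin{theorem}
\label{thVarying}
Let $\bq_0\ne\mathbf 0$ and $t\ge1$.
\begin{enumerate}
\item If $\hat\rho<1$, the infimum of $R(t)$ over all schedules satisfies
\begin{align}
\label{equSchedule}
1-\Big(\kappa\sum_{j=1}^NF^{\hat\rho}_j(t)\Big)^{1/t}\le\inf R(t)\le1-\hat\rho\,\pi^{1/t}.
\end{align}
In particular, it tends to $1-\hat\rho$ under random initialization.
\item If $\Sigma$ is finite and $\bar\rho<1$, every adaptive EA satisfies $R(t)\ge1-(U_t(\bar\rho)/e_0)^{1/t}$. If all operators are elitist, $U_t$ may be replaced by $W_t$.
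\end{enumerate}
\end{theorem}

\begin{IEEEproof}
1) Take single states as cells. A diagonal entry of a non-negative matrix is at most its spectral radius. So by (\ref{equJSR}), every schedule is $\hat\rho$-transient. Since $V_t\le N-1$ whenever $\Phi_t\in S_{\non}$, Lemma~\ref{lemCells} gives
\[
e_t\le e_{\max}\E(N-V_t)^+\le e_{\max}|\bq_0|\sum_{j=1}^NF^{\hat\rho}_j(t).
\]
For the upper bound, assume $\pi>0$ and let $\boldsymbol\Lambda$ be the diagonal matrix with entries $\sqrt{q_0(X)/e(X)}$. The proof of (\ref{equBilinear}) shows that $e_t\ge\pi e_0\|\boldsymbol\Lambda\bQ_1\cdots\bQ_t\boldsymbol\Lambda^{-1}\|_\infty$. The norm $\mathbf A\mapsto\|\boldsymbol\Lambda\mathbf A\boldsymbol\Lambda^{-1}\|_\infty$ is submultiplicative, so (\ref{equJSR}) gives $\sup e_t\ge\pi e_0\hat\rho^{\,t}$. The limit follows from (\ref{equPoly}) with $\hat\rho$ in place of $\rho$.

2) We construct a common potential by policy improvement, a known argument for sets of matrices with independently chosen rows (compare~\cite{blondel}). Fix $\theta\in(\bar\rho,1)$. For $\mathbf M\in\bar\Sigma$, let $\psi_{\mathbf M}=(\theta\mathbf I-\mathbf M)^{-1}\mathbf 1>\mathbf 0$. Choose $\mathbf M$ so that $\psi:=\psi_{\mathbf M}$ has the largest sum of entries.

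Suppose $(\bQ\psi)(X)>(\mathbf M\psi)(X)$ for some $\bQ\in\Sigma$ and some state $X$. Replace row $X$ of $\mathbf M$ by that of $\bQ$, and call the result $\mathbf M'$. The vector $\mathbf w=\mathbf 1-(\theta\mathbf I-\mathbf M')\psi$ is non-negative and non-zero. Hence so is $\psi_{\mathbf M'}-\psi=(\theta\mathbf I-\mathbf M')^{-1}\mathbf w$, contrary to the choice of $\mathbf M$.

Therefore $\bQ\psi\le\mathbf M\psi\le\theta\psi$ for all $\bQ\in\Sigma$, and (\ref{equPsi}) holds for every adaptive EA. The proofs of $e_t\le U_t(\theta)$ and $e_t\le W_t(\theta)$ in Theorem~\ref{thMain} use only (\ref{equPsi}) and, for the latter, elitism. Let $\theta\downarrow\bar\rho$.
\end{IEEEproof}

Finite-length estimates involving the joint spectral radius are known~\cite{kozyakin,bui}. Their constants depend on further data of the matrices, such as the smallest positive entry, whereas (\ref{equSchedule}) depends on $\Sigma$ only through $N$ and $\hat\rho$. For $\hat\rho>0$, the sum in (\ref{equSchedule}) is $(1+o(1))F^{\hat\rho}_N(t)$ as $t\to+\infty$. The ladder thus shows that even its leading constant is optimal.

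The sum cannot, however, be replaced by its last term. Take
\[
\bQ_1=\begin{pmatrix}0&1\\0&0\end{pmatrix},\qquad
\bQ_2=\begin{pmatrix}0&0\\0.36&0.6\end{pmatrix}.
\]
With $\boldsymbol\Lambda=\mathrm{diag}(1,0.6)$, all column sums of $\boldsymbol\Lambda^{-1}\bQ_i\boldsymbol\Lambda$ are at most $0.6=\rho(\bQ_2)$, so $\hat\rho=0.6$. With equal errors and a start in the first state, the schedule $\bQ_1,\bQ_2$ gives $e_2/e_0=0.96$, while $F^{0.6}_2(2)=0.84$.

Finally, Lemma~\ref{lemCells} applies to continuous optimization when the cells are ranges of the error.

\begin{theorem}
\label{thContinuous}
Let $S$ be any measurable population space with $e(X)\le e_{\max}<+\infty$, and let $\kappa=e_{\max}|\bq_0|/e_0$. Fix $0<r<1$ and take the cells $C_j=\{X:r^{j+1}e_{\max}<e(X)\le r^je_{\max}\}$, $j\ge0$. If the EA is $\theta$-transient, then for all $t\ge1$,
\begin{align}
\label{equContinuous}
R^*(t)\ge1-\kappa^{1/t}\big(1-(1-\theta)(1-r)\big).
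\end{align}
Hence $\liminf_tR^*(t)\ge(1-\theta)(1-r)$. For every $\theta$ and $r$, some EA attains (\ref{equContinuous}) for all $t$.
\end{theorem}

\begin{IEEEproof}
Among $v+1$ distinct cells, one has index at least $v$. So the error of the archive is at most $e_{\max}r^{V_t}$, where $r^{+\infty}=0$. For $v\in\{0,1,\dots,+\infty\}$,
\[
r^v=(1-r)^2\sum_{k\ge1}r^{k-1}(k-v)^+.
\]
Applying Lemma~\ref{lemCells} to each term gives
\[
e^*_t\le e_{\max}|\bq_0|\,\E\big[r^{B^\theta_t}\big]=\kappa e_0\big(\theta+(1-\theta)r\big)^t,
\]
which is (\ref{equContinuous}). Equality holds for the EA that starts with error $e_{\max}$ and in each generation multiplies its error by $r$ with probability $1-\theta$, and otherwise does not move.
\end{IEEEproof}

Chen and He~\cite[Theorem 2]{chenhe} obtain the lower bound $c(1-r)$ for an elitist EA that, in every generation, brings the error below $r$ times its current value with probability at least $c$. Such an EA is $(1-c)$-transient, since one success takes it out of its cell for good. For bounded errors, Theorem~\ref{thContinuous} gives the same limiting constant under a weaker condition. For example, suppose the population passes through $C_0,C_2,C_1,C_4,C_3,\dots$, moving on with probability $1-\theta$ and otherwise staying where it is. This EA is $\theta$-transient. Yet while it is in $C_2,C_4,\dots$, its archive has no chance of improving in the next generation.

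\section{Conclusions}
\label{secConclusions}
For elitist EAs in discrete optimization, this paper determines all values that the average convergence rate can take at a given generation, once the spectral radius, the fitness values and the initial distribution are known. The slowest EA passes through the non-optimal states one at a time, with success probability $1-\rho$. Under uniform initialization, the same range holds for the archive of an arbitrary EA. The bounds turn the limit theorem of He and Lin into a finite-time guarantee of optimal worst-case order.

The lower bounds $1-(U_t/e_0)^{1/t}$ and $1-(W_t/e_0)^{1/t}$ carry over to adaptive operator selection. A second argument, which counts visited cells, covers arbitrary operator schedules and gives a sharp bound in continuous optimization without elitism.

Two exact values remain open. One is the worst case at finite $t$ for the current population of a non-elitist EA with unequal errors. The other is the worst case at finite $t$ for schedules with a given joint spectral radius.

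\end{document}
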